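\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Opinion shaping in social networks with subjective risk measures: a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of targeted persuasion usually let each agent adopt a weighted mean of the opinions around her. Behavioral studies suggest other rules, in which bad news weighs more than good news or extreme views attract extra attention. Borkar and Reiffers-Masson studied how a planner should spend a budget on an unknown network of averaging agents, and left open what happens under such subjective risk measures. In this paper, we classify the resulting problems for directed networks with stable dynamics.

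We first consider rules that are monotone and commute with shifts and positive rescalings of opinions. Firstly, we prove that every such rule that is not concave, however close to linear, can compute the maximum of two opinions to accuracy $\eta$ using $O(\log^3(1/\eta))$ agents. Secondly, we show that opinion shaping is solvable in polynomial time for every concave rule and is NP-hard to approximate for every other rule. Unless the non-concave rule is a pure maximum, the gain in average opinion among $n$ agents is NP-hard to approximate within $n^{1-\eps}$. Thirdly, for every nonlinear rule there are networks on which a planner who learns only who polls whom must observe a constant fraction of the agents. For linear rules, the number needed does not depend on $n$. Finally, when averaging agents may also be present, concavity remains the exact condition for an approximation scheme without the rescaling assumption, unless $\mathrm{P}=\mathrm{NP}$.
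\end{abstract}

\section{Introduction}

Campaigns for saving energy or for using public transport often rely on word of mouth. A planner persuades a few people and counts on imitation to do the rest. To decide where to spend her budget, she needs a model of how a person combines the opinions of her neighbors. The usual choice is a weighted mean \cite{DeGroot}. However, people do not evaluate a spread of outcomes by its mean. Losses count for more than gains, sensitivity decreases with distance from a reference point, and small probabilities are overweighted \cite{TK}.

Our starting point is the model of Borkar and Reiffers-Masson \cite{BR}. The society consists of \textit{stubborn} agents whose opinions are fixed, \textit{uncontrolled} agents who follow their neighbors, and \textit{controlled} agents who also respond to the planner. The planner wants to maximize the long run average opinion under a budget. With linear averaging, her objective is concave and can be learned by following random chains of polls. The first future direction listed in \cite{BR} is to incorporate subjective risk measures, such as those of risk-sensitive dynamic programming \cite{SSO}. The authors expect the problem to become much harder. We determine how much harder when the weighted mean in their equilibrium equation is replaced by such a measure.

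One might expect the difficulty to grow gradually as the rule moves away from the mean. Indeed, these rules never amplify a signal: if no neighbor moves by more than $\delta$, neither does the agent. We prove instead that any departure from concavity in a scale-free rule (one that ignores the unit in which opinions are measured) can be accumulated by a network until it computes a maximum. This gives a complete classification of these rules.

\subsection{Organization and Main Results}

Section \ref{sec:related} reviews the literature and section \ref{sec:model} gives the model. Networks are directed, and the dynamics is assumed to forget half of its initial condition within some horizon $H$. Section \ref{sec:gates} is the core of the paper. It shows that every non-concave scale-free rule builds efficient maximum gates (Theorem 1). If the rule is also non-convex, and sometimes returns a value other than one of its inputs, it can imitate every scale-free rule (Theorem 2).

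Sections \ref{sec:schemes} and \ref{sec:complexity} give the classification. Suppose that all agents use a fixed scale-free rule $f$.
\begin{enumerate}
\item If $f$ is linear, the number of polls needed depends on the accuracy, on $H$ and on the number of controlled agents, but not on the population size $n$. This is essentially known and is recalled for comparison.
\item If $f$ is concave and nonlinear, the problem is solvable in polynomial time (Theorem 3). Yet a planner who sees only who polls whom may have to observe $\Omega(n)$ agents, even with two controlled agents and $H=O(\log^2 n)$ (Theorem 4).
\item If $f$ is not concave, the problem is NP-hard to approximate. Unless $f$ is a pure maximum, it is NP-hard to tell whether the planner can convert almost the whole society or can raise the average opinion by at most $n^{-1+\eps}$ (Theorem 5).
\end{enumerate}
Section \ref{sec:general} treats rules that are not scale-free, in societies that also contain linear agents. Section \ref{sec:examples} applies the results to prospect theory, and section \ref{sec:further} lists what remains open.

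\section{Related works}\label{sec:related}

Earlier work can be grouped by the rule that agents follow. The first group keeps linear averaging. Choosing which agents to freeze is then NP-hard but submodular \cite{GTT}, and changing susceptibilities under a budget is NP-hard \cite{CL}. Unknown parameters are learned in \cite{BR,Paul}; see \cite{EGN} for a survey. In these works, any hardness comes from the control. We keep the convex control of \cite{BR}, so that hardness can only come from the behavior of the agents.

The second group concerns cascades \cite{KKT}. Submodular local rules give a submodular objective \cite{MR}. The closest result to ours is due to Schoenebeck and Tao \cite{ST}. For each fixed cascade rule that violates submodularity at the second active neighbor only, they prove inapproximability within $n^{\tau}$, with $\tau>0$ depending on the rule. We also fix the rule before the reduction, but we work with continuous opinions and allow every possible violation of concavity.

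The third group studies nonlinear aggregation. Our rules are the valuation functions of Shen et al.\ \cite{SSO,STSO}. They coincide with the robust opinion aggregators of Cerreia-Vioglio, Corrao and Lanzani \cite{CCL}, who study convergence and consensus. Weighted medians are studied in \cite{Mei}. Manipulation has been examined for particular nonlinear dynamics, such as binary majority \cite{BE} and bounded confidence \cite{CZ}.

We borrow several ideas. Studying a class of functions through the tuples of values it can attain comes from clone theory \cite{Geiger}. The max-min representation used in Theorem 2 is of a known type \cite{AGH}. That theorem resembles universal approximation for neural networks \cite{LLPS}, but negative weights and gains above one are unavailable here. Our label cover reduction follows the pattern of \cite{Feige,ABMP}. We are not aware of an earlier proof that arbitrary non-concave rules generate the maximum, or of an earlier classification of opinion shaping by the agents' rule.

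\section{Preliminaries and model}\label{sec:model}

We write $\one$ for the all-ones vector, $\one_A$ for the indicator of a set $A$, and $\|\cdot\|$ for the maximum norm. Inequalities between vectors are componentwise.

\textbf{Rules:} A \textit{rule} is a nondecreasing map $f:\R^d\to\R$ with $f(0)=0$ and $f(x+c\one)=f(x)+c$ for all $c\in\R$. It follows that $\min_jx_j\le f(x)\le\max_jx_j$ and $|f(x)-f(y)|\le\|x-y\|$. The rule is \textit{scale-free} if $f(tx)=tf(x)$ for $t>0$. A scale-free rule is concave if and only if it is superadditive. The \textit{tangent} of a rule is
$$f_0(x)=\lim_{t\downarrow0}f(tx)/t,$$
when this limit exists for all $x$. It is a scale-free rule, and equals $f$ when $f$ is scale-free. The \textit{dual} of $f$ is $x\mapsto1-f(\one-x)$. Duality exchanges concave with convex, and maximum with minimum.

A scale-free rule \textit{compromises} if $\theta:=f(\one_A)\in(0,1)$ for some $A$. In that case
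\begin{equation}\label{eq:mix}
f(y\one_A+z\one_{A^c})=\theta y+(1-\theta)z\qquad\text{whenever } y\ge z.
\end{equation}
Otherwise,
\begin{equation}\label{eq:lattice}
f(x)=\max_{A:f(\one_A)=1}\ \min_{j\in A}x_j .
\end{equation}
To see this, let $t$ be the right side, attained at $A$, and let $\underline x,\overline x$ be the extreme entries of $x$. Then $x\ge\underline x\one+(t-\underline x)\one_A$ gives $f(x)\ge t$. The set $B=\{j:x_j>t\}$ has $f(\one_B)=0$, so $x\le t\one+(\overline x-t)\one_B$ gives $f(x)\le t$. A \textit{pure maximum} is a rule of the form $\max_{j\in A}x_j$.

\textbf{Societies:} The set $\SA$ of $n$ agents is divided into controlled agents $S$, stubborn agents $S_0$ and uncontrolled agents $S_1$. Let $\F$ be a family of rules. In an \textit{$\F$-society}, each agent $i\notin S_0$ applies a rule from $\F$ to an ordered list of neighbors. The list may contain repetitions and $i$ herself, so she can in particular copy a single neighbor. We denote the result by $f_i(x)$. Given an allocation $u\in\R_+^S$, opinions are updated by
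\begin{eqnarray*}
T_u(x)_i&=&\alpha_iw_i(u_i)+(1-\alpha_i)f_i(x),\quad i\in S,\\
T_u(x)_i&=&f_i(x),\quad i\in S_1,\\
T_u(x)_i&=&h(i),\quad i\in S_0.
\end{eqnarray*}
Here $\alpha_i\in(0,1)$, $h(i)\in[0,1]$, and $w_i:\R_+\to[0,1]$ is continuous, concave and nondecreasing. For $f_i(x)=\sum_jp_{ij}x_j$, the equation $x=T_u(x)$ is that of \cite{BR}.

\textbf{Stability:} Each society comes with a \textit{horizon}, that is, an integer $H$ such that
$$\|T_u^H(x)-T_u^H(y)\|\le\tfrac12\|x-y\|\qquad\text{for all } u \text{ and all } x,y\in[0,1]^n.$$
In the linear case, a horizon exists exactly when the system is stable. The iterates of $T_u$ converge to its unique fixed point $x^*(u)\in[0,1]^n$.

In all our lower bounds, each controlled agent listens only to herself, so that $x_i^*=w_i(u_i)$, and the network has no other cycle. Its depth plus $\max_i\lceil1/\alpha_i\rceil$ is then a horizon.

\textbf{Optimization problem:} The planner seeks
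$$J^*(M)=\max\Big\{J(u):u\ge0,\ \sum_{i\in S}u_i\le M\Big\},\qquad J(u)=\frac1n\sum_{i\in\SA}x_i^*(u).$$
A feasible $u$ is \textit{$\eps$-optimal} if $J(u)\ge J^*(M)-\eps$. In statements about running time, the rules and the $w_i$ are assumed to be computable to any precision in polynomial time.

\section{Equivalent networks of maxima and minima}\label{sec:gates}

\subsection{Circuits and gates}

An \textit{$\F$-circuit} is an acyclic network of uncontrolled agents with rules in $\F$, fed by some input agents. One agent, possibly an input, is the output. A circuit computes a rule, which is scale-free if all rules in $\F$ are. In a circuit \textit{with constants}, some inputs are stubborn agents of opinion $0$ or $1$. An \textit{$\eta$-gate for the maximum} is a circuit with constants whose output is within $\eta$ of $\max(y,z)$ for all $y,z\in[0,1]$. Gates for the minimum are defined likewise. Since rules are $1$-Lipschitz, the errors of gates at most add along a path.

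It will suffice to control a circuit at the three points
$$t_1=(1,0,0),\qquad t_2=(1,0,1),\qquad t_3=(1,1,0).$$
In $t_k$, coordinate $k$ dissents from the other two. The \textit{defect} of a rule $g$ in three variables is the largest distance between $g(t_k)$ and the majority value of $t_k$. If the defect is at most $\eta$, then
\begin{equation}\label{eq:gate}
|g(1,y,z)-\max(y,z)|\le\eta,\qquad y,z\in[0,1].
\end{equation}
Indeed, $(1,y,z)$ is at most $t_1+\max(y,z)\one$, and it is at least each of $t_3-(1-y)\one$ and $t_2-(1-z)\one$.

\subsection{Existence of a gate}

The idea is to look at the best trade-off that circuits achieve among the three points. If this trade-off is not perfect, then its tangent plane at a typical point forces the rule to be concave.

\medskip
\noindent\textbf{Lemma 1} Let $\F$ contain a scale-free rule that compromises, and a rule $f$ (possibly the same) whose tangent exists and is not concave. Then there are $\F$-circuits of arbitrarily small defect.

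\medskip
\noindent\textbf{Proof} Let $K$ be the closure of the set of $(a,b,c)\in[0,1]^3$ for which some $\F$-circuit $g$ satisfies
$$g(1,1,0)\ge a,\qquad g(1,0,1)\ge b,\qquad g(1,0,0)\le c.$$
We must show that $(1,1,0)\in K$. Feeding $d$ circuits into a new agent gives a circuit. Hence, by monotonicity and continuity, applying a rule of $\F$ coordinatewise to points of $K$ gives a point of $K$.

Taking each of the three inputs as the output shows that $K$ contains all points $(a,b,1)$, $(a,0,0)$ and $(0,b,0)$. Therefore
$$\Psi(a,b):=\min\{c:(a,b,c)\in K\}$$
is defined on $[0,1]^2$, and $\Psi(a,0)=\Psi(0,b)=0$. By the definition of $K$, it is nondecreasing.

We claim that $\Psi$ is convex in each variable separately. Let $P\ge Q$ be points of $K$. The set of $s\in[0,1]$ with $Q+s(P-Q)\in K$ is closed and contains $0$ and $1$. By \eqref{eq:mix}, it has an element strictly between any two of its elements. So it is all of $[0,1]$. For $a\ge a'$, we may take $P=(a,b,\Psi(a,b))$ and $Q=(a',b,\Psi(a',b))$. This gives convexity in the first variable, and the second is treated in the same way.

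A bounded, separately convex function is locally Lipschitz on $(0,1)^2$. By Rademacher's theorem, $\Psi$ is differentiable almost everywhere there. Suppose that $\Psi$ is positive somewhere in $(0,1)^2$. By monotonicity, it is positive on an open set. Choose a point of differentiability $(a,b)$ in this set, with gradient $(p,q)$. Separate convexity and the boundary values give
$$p\ge\Psi(a,b)/a>0,\qquad q\ge\Psi(a,b)/b>0.$$
Fix $x,y\in\R^d$. For small $t>0$, apply $f$ to the $d$ points of the graph of $\Psi$ above $(a+tx_j,b+ty_j)$. The result lies in $K$, so
$$\Psi\big(a+f(tx),\,b+f(ty)\big)\le f\Big(\big(\Psi(a+tx_j,b+ty_j)\big)_{j\le d}\Big).$$
The left side is $\Psi(a,b)+pf(tx)+qf(ty)+o(t)$. Since $f$ is $1$-Lipschitz, the right side is $\Psi(a,b)+f(t(px+qy))+o(t)$. Subtracting $\Psi(a,b)$, dividing by $t$ and letting $t\downarrow0$, we obtain
$$f_0(px)+f_0(qy)\le f_0(px+qy).$$
As $p,q>0$ and $x,y$ are arbitrary, $f_0$ is superadditive, hence concave. This is a contradiction. So $\Psi=0$ on $(0,1)^2$, and the closed set $K$ contains $(1,1,0)$. \hfill$\Box$

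\subsection{Improving the gate}

Lemma 1 gives no bound on the size of the circuit. We obtain one by letting a gate correct its own errors.

\medskip
\noindent\textbf{Lemma 2} Let $g$ be a scale-free rule of defect at most $\eps$. Given $x\in\R^3$, set $m=g(x)$ and
$$\begin{array}{lll}
m_1=g(m,x_2,x_3),&m_2=g(x_1,m,x_3),&m_3=g(x_1,x_2,m),\\
r_1=g(x_1,m_3,m_2),&r_2=g(m_3,x_2,m_1),&r_3=g(m_2,m_1,x_3).
\end{array}$$
Then $\tilde g(x):=g(r_1,r_2,r_3)$ has defect at most $6\eps^2$.

\medskip
\noindent\textbf{Proof} Fix $k$, and let $\mu$ be the majority value of $t_k$. For $v\in[0,1]^3$, put $e_j=|v_j-\mu|$ and $E=\max_{j\ne k}e_j$. If $k=1$, then $v\le E\one+e_1t_1$. If $k\in\{2,3\}$, then $v\ge(1-E-e_k)\one+e_kt_k$. Since $g$ is scale-free, both cases give
\begin{equation}\label{eq:err}
|g(v)-\mu|\le E+\eps e_k.
\end{equation}
We use only \eqref{eq:err}, and the wiring treats the three indices alike. So it suffices to follow $x=t_1$. The distance to $\mu$ is at most $\eps$ for $m$, at most $\eps^2$ for $m_1$, and at most $2\eps$ for $m_2$ and $m_3$. It is then at most $3\eps$ for $r_1$, and at most $\eps^2+\eps\cdot2\eps=3\eps^2$ for $r_2$ and $r_3$. For $\tilde g$, it is at most $3\eps^2+\eps\cdot3\eps$. \hfill$\Box$

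\medskip
\noindent\textbf{Theorem 1} Let $f$ be a scale-free rule and $0<\eta\le1/4$. If $f$ is not concave, there is an $\eta$-gate for the maximum, using only $f$, of size $O(\log^3(1/\eta))$ and depth $O(\log^2(1/\eta))$. If $f$ is not convex, the same holds for the minimum. The implied constants depend on $f$.

\medskip
\noindent\textbf{Proof} By duality, it suffices to treat the maximum. If $f$ compromises, Lemma 1 gives a fixed circuit of defect at most $1/12$. After $j$ applications of Lemma 2, the defect is at most $2^{-2^j}/6$, the size has been multiplied by at most $8^j$, and the depth by at most $4^j$. Take $j=\lceil\log_2\log_2(1/\eta)\rceil$ and use \eqref{eq:gate}.

Otherwise $f$ has the form \eqref{eq:lattice}. As it is not concave, there are two distinct minimal sets $A,B$ with $f(\one_A)=f(\one_B)=1$. Put $1$ on $A\cap B$, $y$ on $A\setminus B$, $z$ on $B\setminus A$ and $0$ elsewhere. Since $f(\one_{A\cap B})=0$, the output is exactly $\max(y,z)$. \hfill$\Box$

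\subsection{Universality}

\noindent\textbf{Theorem 2} Let $f$ and $g$ be scale-free rules. In each of the following cases, $g$ is a uniform limit, on the unit cube, of $\F$-circuits with constants.
\begin{enumerate}
\item[(a)] $\F=\{f\}$, where $f$ compromises and is neither concave nor convex.
\item[(b)] $\F=\{f,\,(y+z)/2\}$, where $f$ is nonlinear, and $f$ and $g$ are both concave or both convex.
\end{enumerate}

\noindent\textbf{Proof} Call such a limit \textit{attainable}. Attainable maps are $1$-Lipschitz, and compositions and uniform limits of attainable maps are attainable.

(a) The maximum and the minimum are attainable by Theorem 1. By \eqref{eq:mix} and the segment argument in Lemma 1, so is $s\max(y,z)+(1-s)\min(y,z)$ for every $s\in[0,1]$. Taking $s=1/2$ gives $(y+z)/2$, and hence all weighted means.

For a point $y$ of the cube, let $g_y(x)$ be the minimum of $p\cdot x$ over probability vectors $p$ with $p\cdot y\ge g(y)$. These vectors form a nonempty polytope. So $g_y$ is a minimum of finitely many weighted means, and is attainable. Clearly $g_y(y)\ge g(y)$. By linear programming duality,
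$$g_y(x)=\max\{c:\ x\ge c\one+t(y-g(y)\one)\text{ for some }t\ge0\}.$$
Applying $g$ to the constraint shows that $g_y\le g$. The maximum of $g_y$ over $y$ in an $\eps$-net is therefore within $2\eps$ of $g$.

(b) In the concave case $f$ is not convex, so the minimum is attainable. The supporting hyperplanes of $g$ are weighted means. Choose one at each point of an $\eps$-net; their minimum is within $2\eps$ of $g$. The convex case is dual. \hfill$\Box$

\section{Learning schemes}\label{sec:schemes}

\subsection{A scheme for concave rules}

As in the linear programming approach to dynamic programming, we optimize over subsolutions of the fixed point equation. For $x\in[0,1]^n$ and feasible $u$, let
$$\Lambda(x,u)=\frac1n\sum_ix_i-2H\max_i\big(x_i-T_u(x)_i\big)^+.$$
When the network is known, the planner maximizes $\Lambda$.

To describe an unknown network, suppose that $f_i(x)=\rho_i(x;p_i)$, where $p_i$ is the law of the neighbor polled by $i$. The planner knows everything except the $p_i$. She observes $k$ independent polls by each agent, replaces $p_i$ by the empirical law $\hat p_i$, and maximizes the resulting function $\hat\Lambda$.

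\medskip
\noindent\textbf{Lemma 3} If $x\in[0,1]^n$ and $x\le T_u(x)+\delta\one$ with $\delta\ge0$, then $x\le x^*(u)+2H\delta\one$. Consequently $\max_x\Lambda(x,u)=J(u)$.

\medskip
\noindent\textbf{Proof} The map $T_u$ is monotone, and $T_u(y+c\one)\le T_u(y)+c\one$ for $c\ge0$. Hence $x\le T_u^H(x)+H\delta\one$. Let $e=\|(x-x^*)^+\|$. Then $T_u^H(x)\le T_u^H(\max(x,x^*))\le x^*+(e/2)\one$. So $e\le e/2+H\delta$, which is the first claim. It implies $\Lambda(x,u)\le J(u)$, and equality holds at $x=x^*(u)$. \hfill$\Box$

\medskip
\noindent\textbf{Theorem 3} (a) If every rule is concave on the unit cube, then $J$ is concave. An $\eps$-optimal allocation can be computed in time polynomial in the input size, $\log H$ and $\log(1/\eps)$.

(b) Suppose that each $\rho_i(\cdot\,;p)$ is a rule that is concave on the unit cube, and that $|\rho_i(x;p)-\rho_i(x;p')|\le L\|p-p'\|_1$ there. If
$$k\ge32H^2L^2\eps^{-2}\big(n\ln2+\ln(n/\delta)\big),$$
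then, with probability at least $1-\delta$, every maximizer of $\hat\Lambda$ gives an $\eps$-optimal allocation.

\medskip
\noindent\textbf{Proof} (a) The function $\Lambda$ is jointly concave, so $J$ is concave by Lemma 3. It takes values in $[-2H,1]$ on the product of a cube and a simplex. The ellipsoid method maximizes such a function from evaluations within the stated time \cite[Section 4.3]{GLS}. By Lemma 3, an $\eps$-maximizer gives an $\eps$-optimal $u$.

(b) Hoeffding's inequality and a union bound over subsets of $\SA$ give
\begin{equation}\label{eq:hoeff}
\Pr(\|\hat p_i-p_i\|_1\ge s)\le2^ne^{-ks^2/2}.
\end{equation}
Take $s=\eps/(4HL)$. With probability at least $1-\delta$, we have $|\hat\Lambda-\Lambda|\le\eps/2$ everywhere. A maximizer of $\hat\Lambda$ is then an $\eps$-maximizer of $\Lambda$. \hfill$\Box$

\subsection{Probing for linear rules}

This scheme observes every agent. For linear rules, the probing mechanism of \cite{BR} avoids that. Start a chain of polls at a uniformly random agent. Stop it on reaching $S_0$, and with probability $\alpha_i$ at each visit to $i\in S$. Its expected length is at most $2H$. If $c_i$ is the probability that it stops at $i$, then $J(u)$ equals $\sum_{i\in S}c_iw_i(u_i)$ plus a constant. By \eqref{eq:hoeff} with $|S|+1$ outcomes, $O(\eps^{-2}(|S|+\ln(1/\delta)))$ chains give an $\eps$-optimal allocation with probability $1-\delta$. This number does not depend on $n$.

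\section{Complexity analysis}\label{sec:complexity}

\subsection{The number of agents to be observed}

No nonlinear scale-free rule admits such a probing scheme. We let the planner \textit{inspect} agents adaptively. An inspection reveals the whole neighbor list of an agent. The planner knows all the other data, but does not observe opinions.

\medskip
\noindent\textbf{Theorem 4} Let $f$ be a nonlinear scale-free rule. There is $c>0$ such that the following holds for infinitely many $n$. For every randomized planner that inspects at most $cn$ agents, there is an $\{f\}$-society with $n$ agents, $|S|=2$ and $H=O(\log^2n)$ on which $J^*(M)-E[J(u)]\ge1/10$.

\medskip
\noindent\textbf{Proof} Take $M=1$, $\alpha_i=1/2$, $w_i(t)=\min(t,1)$ and $\eta=1/400$. The two controlled opinions are $u_1$ and $u_2$.

Suppose first that $f$ is not concave. Build two complete binary trees of maximum gates, each with $N=2^D$ leaves. Gates at height $\ell$ have error $\eta/\ell^2$. Every leaf copies a stubborn agent of opinion $0$, except for one special leaf, which copies a stubborn agent of opinion $1$. For $s=1,2$, a further $\eta$-gate combines the root of tree $s$ with controlled agent $s$. By Theorem 1, this uses
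$$O\Big(N\sum_{\ell\ge1}2^{-\ell}\log^3(\ell^2/\eta)\Big)=O(N)$$
agents and has depth $O(D\log^2D)$. Both outputs have error at most $3\eta$. Add two equal crowds, each copying one output, which together form at least a fraction $1-\eta$ of the population. We still have $n=O(N)$.

If the special leaf is in tree $s$, then $J(u)$ is within $4\eta$ of $\frac12+\frac12u_{3-s}$. If instead $f$ is not convex, we use minimum gates and exchange the two stubborn opinions; then $J(u)$ is within $4\eta$ of $\frac12u_{3-s}$. In both cases, the planner loses at least $\frac12(1-u_{3-s})-8\eta$.

Choose the special leaf uniformly, and choose $c$ so that $cn\le N/2$. Fix the planner's random choices and run her on the society with no special leaf. Let $Q$ be the set she inspects and $u$ her answer. She gives the same answer whenever the special leaf is outside $Q$. For each $s$, the special leaf lies in tree $s$ and outside $Q$ with probability at least $1/4$. Her expected loss is therefore at least
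$$\tfrac18(2-u_1-u_2)-8\eta\ge\tfrac18-\tfrac1{50}>\tfrac1{10}.$$
Averaging over her random choices, some position of the special leaf gives at least this loss. \hfill$\Box$

\subsection{Inapproximability}

The society need not contain linear agents, so we first construct a substitute for the mean.

\medskip
\noindent\textbf{Lemma 4} Let $f$ be a scale-free rule that is not a pure maximum. Fix $\eta\in(0,1)$ and put $\kappa=2+\ln(1/\eta)$. For each $r\ge2$, there is an $\{f\}$-circuit $B$ with constants, of size $O(r\log r)$, such that
$$B(\one)\ge1-\eta,\qquad B(x)\le\frac\kappa r\sum_{j=1}^rx_j\quad\text{for }x\in[0,1]^r.$$

\noindent\textbf{Proof} If $f$ does not compromise, then its dual has the form \eqref{eq:lattice} with at least two minimal sets. The proof of Theorem 1 gives an exact minimum gate, and we take $B(x)=\min_jx_j$.

Otherwise, let $m(y,z)=f(y\one_A+z\one_{A^c})$ as in \eqref{eq:mix}. Choose $k$ with $\theta^2/r\le\theta^k\le1/r$, and let $m_k(\cdot,z)$ be the $k$-th iterate of $m(\cdot,z)$. For $y\ge z$, we have $m_k(y,z)=z+\theta^k(y-z)$. For $y\le z$, we have $m_k(y,z)\le z$. Thus $m_k(y,z)\le z+\theta^ky$ for all $y,z\ge0$.

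Choose an integer $q$ with $\ln(1/\eta)\le qr\theta^k\le\kappa$. Start from $z=0$ and go $q$ times through the inputs, each time replacing $z$ by $m_k(x_j,z)$. The final value is at most $q\theta^k\sum_jx_j$. For $x=\one$, it equals $1-(1-\theta^k)^{qr}\ge1-\eta$. \hfill$\Box$

\medskip
We use the following form of the PCP and parallel repetition theorems \cite{ALMSS,Raz,Feige}. A \textit{label cover} instance is a biregular bipartite graph $(X,Y,E)$ with a map $\pi_{sv}:\Sigma_1\to\Sigma_2$ for each edge $(s,v)$. Labels $a_s\in\Sigma_1$ and $b_v\in\Sigma_2$ satisfy this edge if $\pi_{sv}(a_s)=b_v$. For every $\delta>0$, there are constant alphabets and degrees for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can.

We can now prove the main hardness result.

\medskip
\noindent\textbf{Theorem 5} Let $\F$ be a family of scale-free rules. Assume that some rule in $\F$ is not concave, and that some rule in $\F$ (possibly the same) is not a pure maximum. Fix $\alpha\in(0,1)$ and a response function $w$ with $w(0)=0$, $w'(0)<\infty$ and $\sup w=1$. For every $\eps\in(0,1/2)$, it is NP-hard to distinguish
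$$J^*(M)\ge1-\eps\qquad\text{from}\qquad J^*(M/\eps)\le J(0)+n^{-1+\eps},$$
among $\F$-societies with $\alpha_i=\alpha$, $w_i=w$, $H\le n$ and $J(0)\le\eps$. In particular, for every $\eps>0$, the gain $J^*(M)-J(0)$ is NP-hard to approximate within a factor $n^{1-\eps}$.

\medskip
\noindent\textbf{Proof} We may take $\eps$ rational. Use Lemma 4 with $\eta=\eps/4$. Choose an integer $t_0$ with $w(t_0)\ge1-\eta$, and set $C_1=w'(0)t_0/\eps$. Choose $\delta$ such that $\kappa^2(C_1+1)\sqrt\delta\le\eps/2$. Take a label cover instance for this $\delta$, of sufficiently large size $N$.

\textit{Construction.} There is a controlled agent for each $(s,a)\in X\times\Sigma_1$, with opinion $z_{sa}=w(u_{sa})$. The budget is $M=t_0|X|$. With an empty maximum equal to $0$, define
$$\xi_{svb}=\max_{a:\pi_{sv}(a)=b}z_{sa},\qquad y_v=\max_{b\in\Sigma_2}B\big((\xi_{svb})_{s:(s,v)\in E}\big),$$
$$y=B\big((y_v)_{v\in Y}\big),\qquad o(u)=\max(y,\eps/2).$$
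The constant $\eps/2$ is supplied by a stubborn agent. Let $n=N^{\lceil3/\eps\rceil}$, and implement all maxima by $(1/n)$-gates from Theorem 1. This takes $O(N^2\log^3n)$ agents, and every path meets a bounded number of maximum gates. All remaining agents copy the final output. Since $n^\eps\ge N^3$, for all $u$ we have
\begin{equation}\label{eq:close}
|J(u)-o(u)|=O\big(N^2\log^3n/n\big)\le\tfrac12n^{-1+\eps}.
\end{equation}
The construction takes polynomial time and has $H\le n$. Also $o(0)=\eps/2$, so $J(0)\le\eps$.

\textit{Satisfiable instances.} Give $t_0$ to each agent $(s,a_s)$ of a satisfying labeling. Then $\xi_{svb_v}\ge1-\eta$ on every edge. Since $B$ is $1$-Lipschitz, $y_v\ge1-2\eta$ and $y\ge1-3\eta$. By \eqref{eq:close}, $J^*(M)\ge1-\eps$.

\textit{Instances of value at most $\delta$.} Let $u$ have total at most $M/\eps$. Concavity of $w$ gives $\sum_{s,a}z_{sa}\le C_1|X|$. Let $b_v$ attain the maximum defining $y_v$. Lemma 4 and regularity give
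$$y\le\frac{\kappa^2}{|E|}\sum_{(s,v)\in E}\xi_{svb_v}.$$
Call $s$ \textit{heavy} if $\sum_az_{sa}>1/\sqrt\delta$. Heavy vertices carry at most a fraction $C_1\sqrt\delta$ of the edges, and each term is at most $1$. Label every other $s$ at random, giving label $a$ probability at least $\sqrt\delta\,z_{sa}$. An edge $(s,v)$ at such a vertex is satisfied with probability at least $\sqrt\delta\,\xi_{svb_v}$. No labeling satisfies more than $\delta|E|$ edges, so these edges contribute at most $\sqrt\delta\,|E|$ to the sum. Hence
$$y\le\kappa^2(C_1+1)\sqrt\delta\le\eps/2.$$
Thus $o(u)=o(0)$, and \eqref{eq:close} gives $J(u)\le J(0)+n^{-1+\eps}$. \hfill$\Box$

\medskip
The remaining non-concave families consist only of pure maxima, and they too are hard. Given an instance of maximum $k$-coverage, create a controlled agent for each set, with $w(t)=\min(t,1)$, and let $M=k$. For each element, let a large crowd copy the maximum opinion of the sets containing it. The objective is convex in the controlled opinions, so it is maximized at a $0$--$1$ vector. By Feige's theorem \cite{Feige}, it is NP-hard to approximate within $1-1/e+\eps$. This completes the classification of scale-free rules.

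\section{A more general model}\label{sec:general}

We now drop the assumption that rules are scale-free, and allow the society to contain linear agents as well. Theorem 3 already covers all concave rules. Its converse still holds.

\medskip
\noindent\textbf{Theorem 6} Let $\F$ consist of an arbitrary rule $f$ and the linear rules, and let $w_i(t)=\min(t,1)$.
\begin{enumerate}
\item[(a)] If $f$ is not concave on $[0,1]^d$, there is $\eps_f>0$ such that $J^*(M)$ is NP-hard to approximate within additive error $\eps_f$.
\item[(b)] If the tangent of $f$ exists and is not concave, then for every $\eps\in(0,1/2)$ it is NP-hard to distinguish $J^*(M)\ge1-\eps$ from $J^*(M/\eps)\le\eps$.
\end{enumerate}

\noindent\textbf{Proof} (a) On some segment in the open cube, $f$ minus its chord has a negative minimum. Let $a$ be the first minimizer, and let $e$ be the direction of the segment, with $\|e\|=1$. The even function
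$$\psi(t)=\tfrac12\big(f(a+te)+f(a-te)\big)-f(a)$$
is positive for all small $t>0$. Choose $r>0$ with $a\in[r,1-r]^d$, and let $\sigma=\sup_{0<t\le r}\psi(t)/t\in(0,1]$.

There is $\gamma>0$ for which the following is NP-hard \cite{BK}: given a $3$-regular graph and $c\ge1/2$, decide whether its largest cut contains at least a fraction $c$, or at most a fraction $(1-\gamma)c$, of the edges. Choose $\tau\in(0,r]$ with $\psi(\tau)\ge(1-\gamma/2)\sigma\tau$.

Take two disjoint copies of the graph. Each vertex $s$ is a controlled agent with opinion $z_s$, and $M$ is half the number of vertices. For each edge $\{s,v\}$, each sign and each $j\le d$, a linear agent averages $1,z_s,z_v,0$ with weights
$$a_j-\tau,\qquad\tau(1\pm e_j),\qquad\tau(1\mp e_j),\qquad1-a_j-\tau.$$
For each sign, an agent applies $f$ to these $d$ opinions. A last agent averages the two results. Her opinion is
$$f(a)+\tau(z_s+z_v-1)+\psi\big(\tau(z_s-z_v)\big).$$
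Consider the mean of this quantity over the edges.

In the first case, fund one side of a large cut in one copy and the opposite side in the other copy. The mean is at least $f(a)+(1-\gamma/2)\sigma\tau c$. In the second case, the middle term has nonpositive mean, by regularity and the budget. The last term is at most $\sigma\tau|z_s-z_v|$. The mean of $|z_s-z_v|$ is the expected fraction of edges cut by a uniform random threshold. So the whole mean is at most $f(a)+(1-\gamma)\sigma\tau c$.

The gap is at least $\gamma\sigma\tau/4$. Let a sufficiently large crowd copy the last agent of each edge, and replace the weights by close rational ones. At least half of the gap remains in $J^*(M)$.

(b) Repeat the proof of Theorem 5 with $B$ equal to the arithmetic mean. Let $C$ bound the number of maximum gates on a path. Lemma 1 and \eqref{eq:gate} give gates of constant size and error $\eps/(8C)$. The left side of \eqref{eq:close} is then at most $\eps/4$ for large $N$. The two cases give $J^*(M)\ge1-\eps$ and $J^*(M/\eps)\le\eps$. \hfill$\Box$

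\medskip
In part (b), non-concavity of the tangent cannot be replaced by non-concavity of $f$. To see this, we use the following family of rules \cite{STSO}. Let $U$ be continuous and strictly increasing with $U(0)=0$, and let $p$ be a probability vector. The \textit{shortfall rule} of $U$ maps $x$ to the solution $t$ of
\begin{equation}\label{eq:short}
\sum_jp_jU(x_j-t)=0.
\end{equation}
It is concave if and only if the set $\{x:\sum_jp_jU(x_j)\ge0\}$ is convex. In particular, it is concave for $U_0(r)=\min(r,\lambda r)$ with $\lambda\ge1$.

\medskip
\noindent\textbf{Proposition 1} Let $U=U_0\circ v$, where $v$ is continuous and strictly increasing, and $v(r)=r+O(r^2)$ as $r\to0$. Consider a society of linear rules and shortfall rules of $U$, and the society obtained by replacing $U$ with $U_0$. Assume that both have a horizon. An optimal allocation for the second achieves at least $e^{-\gamma}J^*(M)$ in the first, where $\gamma$ depends only on $v$.

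\medskip
\noindent\textbf{Proof} For $0<|r|\le1$, we have $|v(r)-r|\le Cr^2$ and $v(r)/r\ge c_0$, with $C>0$ and $c_0\in(0,1]$. Let $\gamma=2C/c_0$ and $E_\pm(r)=\pm(e^{\pm\gamma r}-1)/\gamma$. For $0<r\le1$,
$$E_-(r)\le\frac r{1+\gamma r/2}\le v(r)\le r+\frac{\gamma r^2}2\le E_+(r).$$
The same bounds for $-v(-r)$ show that $E_-\le v\le E_+$ on $[-1,1]$.

Put $\phi_\pm=E_\pm/E_\pm(1)$. Then $E_+(x_j-t)$ is a positive multiple of $\phi_+(x_j)-\phi_+(t)$, with a factor independent of $j$. So \eqref{eq:short} implies $\sum_jp_jU_0(\phi_+(x_j)-\phi_+(t))\ge0$. In other words, $\phi_+(t)$ is at most the $U_0$-shortfall of $\phi_+(x)$. Jensen's inequality gives the same comparison for weighted means, and $\phi_+(r)\le r$ on $[0,1]$. Hence $\phi_+(x^*)$ is a subsolution for the second society. Likewise, $\phi_-(x^*)$ is a supersolution.

By monotone iteration, the equilibrium $x^0$ of the second society satisfies
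$$cx^*\le\phi_+(x^*)\le x^0\le\phi_-(x^*)\le e^\gamma cx^*,\qquad c=\gamma/(e^\gamma-1).$$
This holds for every allocation, and the claim follows. \hfill$\Box$

\section{Examples}\label{sec:examples}

The hardness statements from Theorem 5 below hold with $\alpha=0.6$ and $w(t)=t/(t+0.1)$, the values used in the experiments of \cite{BR}.

\noindent\textbf{The value function of prospect theory.} Take the shortfall rule with $d\ge3$ positive weights, where $U(r)=r^\beta$ for $r\ge0$ and $U(r)=-\lambda|r|^\beta$ for $r<0$, with $\beta,\lambda>0$. This rule is scale-free and compromises. For $\beta=1$ and $\lambda\ge1$ it is concave, and Theorem 3 applies with $L=\lambda$. For $\beta=1$ and $\lambda<1$ it is convex and nonlinear, and Theorem 5 applies.

Now let $\beta\ne1$, and consider the set $\{x:\sum_jp_jU(x_j)\ge0\}$. If $\beta>1$, intersect it with $x_1,x_2\ge0$ and $x_3=\dots=x_d=-1$. The result has the form $p_1x_1^\beta+p_2x_2^\beta\ge c$. If $\beta<1$, intersect it with $x_1,x_2\le0$ and $x_3=\dots=x_d=1$. The result has the form $p_1|x_1|^\beta+p_2|x_2|^\beta\le c$. Here $c>0$, and neither set is convex, so the rule is not concave. Its dual has parameters $(\beta,1/\lambda)$, so it is not convex either. Theorems 2(a) and 5 both apply.

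Loss aversion alone therefore leaves the problem tractable, although Theorem 4 shows that it rules out probing. Any curvature $\beta\ne1$ makes it inapproximable. This includes the estimates $\beta=0.88$ and $\lambda=2.25$ of \cite{TK}.

\noindent\textbf{Probability weighting.} With three equally likely neighbors, the weighting function for gains in \cite{TK} gives approximately
$$f(x)=0.34\max_jx_j+0.18\,\mathrm{median}(x)+0.48\min_jx_j.$$
A rule of this form is concave or convex only if its three coefficients are monotone. They are not, so Theorems 2(a) and 5 apply again. Theorem 5 also covers the median itself.

\noindent\textbf{Entropic rules.} Let $f(x)=\nu^{-1}\ln\sum_jp_je^{\nu x_j}$, with at least two positive weights. For $\nu<0$, this rule is concave. For $\nu>0$ and in the presence of linear agents, Theorem 6(a) excludes an approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Proposition 1 shows that planning with the linear model then loses only a constant factor in $J$.

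\section{Further directions}\label{sec:further}

\noindent\textit{Undirected networks:} Our gates use one-way influence. We do not know whether the classification persists on undirected, unweighted networks.

\noindent\textit{Rules that are not scale-free:} Theorems 3 and 6(a) determine when an approximation scheme exists. Theorem 6(b) and Proposition 1 only partly determine when a constant factor is achievable. A complete criterion would have to involve more than the tangent.

\noindent\textit{Observing opinions:} Theorem 4 concerns a planner who learns from communications. One who can also try allocations and survey the resulting opinions may do better under concave rules. The optimal combination of the two kinds of data is open.

\end{document}
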